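# When Skip-Sliding Window Codes Beat Subblock Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary skip-sliding window code requires at least $W$ ones in each window of length $L$, where consecutive windows start $J$ symbols apart and $1\le W<L$. The skip $J=L$ gives a subblock code. Wu, Tandon, Varshney and Motani found numerically that overlapping windows can give a larger capacity than disjoint ones. We determine when this happens as $L\to\infty$. Some skip beats the subblock code exactly when $W$ exceeds $L/2+(c+o(1))\sqrt L$, for an explicit $c\approx0.103$. If $(W-L/2)/\sqrt L\to\infty$ and $W/L$ stays away from $1$, almost every skip does so. In this regime there is a sharp threshold in $J$ that depends on the fractional part of $L/J$. The shortest winning skip is asymptotic to $\kappa(L/(\lambda\sigma))^{2/3}$, where $\lambda$ and $\sigma^2$ are the log-odds and variance of a bit with mean $W/L$, and $\kappa\in(2.78,2.80)$ is a universal constant. If $W/L$ has a limit in $(1/2,1)$, almost every skip also wins over each fixed binary symmetric or erasure channel of positive capacity.

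## I. Introduction

A receiver that harvests energy from an on-off signal needs a regular supply of ones. Subblock energy-constrained (SEC) codes [1] prescribe a minimum weight in disjoint blocks, and sliding window codes [2] prescribe it in every window. Wu, Tandon, Varshney and Motani [3] joined the two families through skip-sliding window (SSW) codes, in which a window of length $L$ advances $J$ symbols at a time and must always contain $W$ ones.

A shorter skip imposes more constraints per symbol, and for $(L,W)=(6,3)$ the computations in [3] show capacity increasing with $J$. For $(L,W)=(8,7)$, however, the skip $J=7$ beats the SEC code. This paper asks *for which skips and weights the SSW code is the better one*. We find that for long windows and weights well above one half, the surprising behavior is typical. We also locate the exceptions.

The enumeration methods of [3] evaluate one parameter choice at a time, and the comparison lemma there covers skips that divide one another. Tandon, Motani and Varshney [4] compared the cases $J=1$ and $J=L$ and found their common first-order limit for long windows. They noted that enumeration for general $J$ can be prohibitively expensive. Encoders for the two extreme cases appear in [5], and SSW codes are studied under a battery-outage criterion in [6]. We know of no earlier characterization of the winning parameters.

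Capacity is also a persistence exponent of a moving-average process. Such exponents are treated by transfer operators in [7], [8] for processes of fixed order, whereas at our threshold in $J$ the order tends to infinity. We use Cramér's exponential tilting and classical inequalities for log-concave measures. The exponent $2/3$ is familiar from area-tilted random walks above a wall [9], and one of our integrals is the spanning-tree entropy of the square lattice [10].

We prove four results, all for $L\to\infty$. The first two assume that $(W-L/2)/\sqrt L\to\infty$ and $\limsup W/L<1$, and they use the scale $J_0$ defined in (2).

1. For $J$ of order $J_0$ and $L/J$ bounded away from the integers, the second-order term of the capacity is given by a universal function of $J/J_0$ and the fractional part of $L/J$ (Theorem 1).
2. The zero set of this function separates winning from losing skips. The shortest winning skip is asymptotic to $\kappa J_0$ with $2.78<\kappa<2.80$, and only $\Theta(J_0)=o(L)$ skips fail to win (Theorem 2).
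3. Over the whole range $1\le W<L$, the existence of a winning skip has a sharp threshold near $L/2+0.103\sqrt L$. Above it, an overlap of one bit suffices (Theorem 3).
4. If $W/L$ has a limit in $(1/2,1)$, all but $O(L^{2/3}\ln^{1/3}L)$ skips win over a fixed binary symmetric channel (BSC) or binary erasure channel (BEC) of positive capacity (Theorem 4).

Section II splits the capacity into a gain from overlap and a loss from fluctuations. Section III finds the scaling limit, and Section IV derives the two thresholds. Section V treats noisy channels, and Section VI concludes.

## II. Winning Skips

Logarithms are natural, $h$ is the binary entropy, and $\varphi$ is the standard normal density. Throughout, $1\le J\le L$ and $1\le W<L$.

**Definition 1** ([3]). A binary word of length $L+kJ$ is an *$(L,J,W)$-SSW sequence* if positions $iJ+1,\dots,iJ+L$ contain at least $W$ ones for every $0\le i\le k$. The capacity $C(J)$ is the exponential growth rate, per symbol, of the number of these words.

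**Definition 2.** For given $L$ and $W$, the skip $J$ *wins* if $C(J)>C(L)$ and *loses* if $C(J)<C(L)$.

For $NJ>L$, let $M_N$ count the cyclic words of length $NJ$ whose $N$ windows all have weight at least $W$. This is the trace of the $N$th power of the adjacency matrix in [3, Lemma 1]. That matrix is primitive, since every state communicates with the all-ones state, which has a loop. Hence $C(J)=\lim_N(NJ)^{-1}\ln M_N$. Discarding windows gives, as in [3, Lemma 4],
$$C(J)\le C(kJ)\qquad\text{whenever }kJ\le L.\tag{1}$$

Write
$$L=qJ+r,\quad 0\le r<J,\qquad \rho=r/J,\qquad v=\rho(1-\rho).$$
Split each period of $J$ bits into a *head* of $r$ bits and a *tail* of $J-r$ bits. A head bit lies in $q+1$ windows and a tail bit in $q$. Ones therefore count for more in the heads, and a code can exploit this.

For $\omega=W/L>1/2$, put
$$\lambda=\ln\frac{\omega}{1-\omega},\qquad \sigma=\sqrt{\omega(1-\omega)},\qquad J_0=\Big(\frac{L}{\lambda\sigma}\Big)^{2/3},\qquad u=\Big(\frac J{J_0}\Big)^{3/2}.\tag{2}$$
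The convex function $A(t)=\ln(1+e^t)-\omega t-h(\omega)$ has minimum $A(\lambda)=0$. Define
$$\Gamma=\min_\mu\big[rA((q+1)\mu)+(J-r)A(q\mu)\big],$$
and let $\mu$ be the minimizer. It lies in $[\lambda/(q+1),\lambda/q]$.

Draw the bits of a cyclic word independently, with log-odds $(q+1)\mu$ in heads and $q\mu$ in tails. Let $G_i$ be the weight of window $i$ minus $W$. The first-order condition for $\mu$ says exactly that $\mathbb EG_i=0$. Set
$$Z_N=\mathbb E\prod_{i=0}^{N-1}e^{-\mu G_i}\mathbf 1\{G_i\ge0\}.$$

**Lemma 1.** If $W>L/2$, then $\Psi=\lim_N N^{-1}\ln Z_N\le 0$ exists and
$$J\big(C(J)-h(\omega)\big)=\Gamma+\Psi.\tag{3}$$
Moreover, for some $|\vartheta|\le\lambda/q$,
$$\Gamma=\frac{e^{\vartheta}u^2v}{2(1+vJ^2/L^2)}.\tag{4}$$

*Proof:* A bit with log-odds $t$ equals $x$ with probability $\exp(t(x-\omega)-h(\omega)-A(t))$. A cyclic word thus has probability $\exp(\mu\sum_iG_i-NJh(\omega)-N\Gamma)$. Hence $M_N=e^{NJh(\omega)+N\Gamma}Z_N$, which gives (3).

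On the interval containing $\mu$, both arguments of $A$ are within $\lambda/q$ of $\lambda$. Since $A''(\lambda)=\sigma^2$ and $|(\ln A'')'|\le1$, the function $A(t)$ is there within a factor $e^{\lambda/q}$ of $\sigma^2(t-\lambda)^2/2$. With this quadratic in place of $A$, the minimum is attained in the same interval and equals $\frac12J\sigma^2\lambda^2v/((L/J)^2+v)$. This gives (4). ∎

*Remark:* At most $e^{nh(\omega)}$ words of length $n$ have weight at least $\omega n$. So when $\Gamma+\Psi>0$, almost all long codewords have density below $W/L$. The extra rate is obtained at the same window constraint but at a lower average energy.

Until the end of Section IV-A, we let $L\to\infty$ with
$$\frac{W-L/2}{\sqrt L}\to\infty,\qquad\limsup\frac WL<1.\tag{5}$$
Then $\lambda$ and $1/\sigma$ are bounded, and all bit probabilities above stay in a compact subset of $(0,1)$. Also $L/J_0=(\lambda\sigma\sqrt L)^{2/3}\to\infty$ and $J_0^2/L\to\infty$. If $J\asymp J_0$, then $q\to\infty$, the bit probabilities are $\omega+o(1)$, and $\mu\sigma\sqrt J\sim u$.

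We use the local limit theorem in the following form [11]. If $S$ is a sum of independent bits with variance $s^2>0$, then
$$\sup_{k\in\mathbb Z}\big|s\Pr(S=k)-\varphi((k-\mathbb ES)/s)\big|=O(1/s),\tag{6}$$
with an absolute constant.

**Lemma 2.** Assume (5).

(a) $0\le L(h(\omega)-C(L))\le\ln(\lambda\sqrt L)+O(1)$. In particular, $C(L)=h(\omega)-o(1/J_0)$.

(b) Uniformly for $u$ in a compact subset of $(0,\infty)$, we have $\Gamma+\Psi\le u^2v/2-\ln(\sqrt{2\pi}\,u)+o(1)$.

(c) There is a constant $\alpha\ge1$ such that, for large $L$, every skip with $u\ge3$ and $u^2v\ge\alpha\ln u$ wins.

*Proof:* (a) For $J=L$ we have $\Gamma=0$ and $\mu=\lambda$, and the windows are independent. By (6), $e^\Psi\ge e^{-1}\Pr(0\le G_0\le1/\lambda)\ge c/(\lambda\sqrt L)$ for a constant $c>0$.

(b) Keep only the first $N-q$ factors in $Z_N$. These windows do not wrap around, and the last $J$ bits of each lie in no earlier window. By (6), the weight of those bits takes any given value with probability at most $(1+o(1))/(\sigma\sqrt{2\pi J})$. Each factor therefore has conditional expectation, given the earlier bits, at most
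$$\frac{1+o(1)}{\sigma\sqrt{2\pi J}\,(1-e^{-\mu})}=\frac{1+o(1)}{\sqrt{2\pi}\,u}.$$
Combine this with (4).

(c) Let $D=\lceil1/\mu\rceil$, so that $\mu D\asymp1$ and $\sqrt J/D\asymp u$. Require the centered running weight to lie in $[D,2D)$ after each head and in $(-D,0]$ after each tail. Then $0\le G_i\le3D$ for all windows, including those that wrap around.

Heads and tails have length at least $vJ\ge c\alpha D^2$. Each target interval contains $D$ lattice values, all within $3D$ of the current value. For large $\alpha$, (6) shows that each requirement is met with conditional probability at least $c'D/\sqrt J$. Hence $\Psi\ge-2\ln u-O(1)$, while (4) gives $\Gamma\ge c''\alpha\ln u$. These constants do not depend on $\alpha$. For large $\alpha$ we get $C(J)>h(\omega)\ge C(L)$. ∎

Part (c) misses long skips that nearly divide $L$. The next lemma shows that there are few of them.

**Lemma 3.** Let $X\ge\sqrt L$ and $\alpha,T\ge1$. At most $18\alpha X/T$ skips $J>TX$ satisfy $v\le\alpha(X/J)^2$.

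*Proof:* Such a skip has $q\le L/(TX)$ and $J>L/(2q)$, so $\min(\rho,1-\rho)\le2v\le8\alpha X^2q^2/L^2$. For fixed $q$, the values of $\rho=L/J-q$ are at least $q^2/L$ apart. Each $q$ thus contributes at most $2+16\alpha X^2/L\le18\alpha X^2/L$ skips. ∎

## III. Scaling Limit of the Noiseless Capacity

The gain $\Gamma$ and the loss $-\Psi$ are comparable when $J\asymp J_0$. To find the limit of $\Psi$, we first replace the head and tail weights by Gaussians, uniformly in $q$, and then let $q\to\infty$. Three facts are needed.

- Integrating out variables preserves log-concavity (Prékopa [12]).
- A density equal to $e^{-\eta|g|^2/2}$ times a log-concave function has covariance at most $\eta^{-1}I$ (Brascamp–Lieb [13]).
- A variable $X\ge0$ with a log-concave density satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [14].

### A. Gaussian Approximation

Fix parameters $u>0$ and $0<\rho<1$. For $N>q\ge1$ and $\xi=(a_0,b_0,\dots,a_{N-1},b_{N-1})\in\mathbb R^{2N}$, with indices modulo $N$, put
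$$g_i(\xi)=a_i+b_i+\dots+a_{i+q-1}+b_{i+q-1}+a_{i+q},\qquad F(\xi)=\prod_ie^{-ug_i}\mathbf 1\{g_i\ge0\}.$$
For a pair of potentials $V=(V_a,V_b)$, define
$$\psi_{q,N}(V)=\frac1N\ln\int F(\xi)\prod_ie^{-V_a(a_i)-V_b(b_i)}\,d\xi .$$
From now on, $e^{-V_a}$ and $e^{-V_b}$ are the centered normal densities with variances $\rho$ and $1-\rho$.

Let $V^-$ and $V^+$ agree with $V$ on $[-R,R]$. Outside this interval, $V^-$ continues along the tangent lines and $V^+=\infty$. Thus $V^-\le V\le V^+$. The following lemma shows that the tails of the potentials have little effect.

**Lemma 4.** There is a constant $B=B(u,\rho)\ge1$ such that, for $R\ge9B$ and all $N>q$,
$$\psi_{q,N}(V^-)-\psi_{q,N}(V^+)\le24B/R.$$

*Proof:* Assume $R\ge3$. Restrict the partial sums of $\xi$ to $[1,2]$ after each $a_i$ and to $[-1,0]$ after each $b_i$. This set has volume one, and on it $|\xi_j|\le3$ and $0\le g_i\le3$. So $\psi_{q,N}(V^+)$ is bounded below in terms of $u$ and $\rho$.

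Let $U(x)=(|x|-R)_+$ and $V^t=V^-+tU$ for $t\ge0$. Let $\mathbb E_t$ denote expectation under the normalized integrand of $\psi_{q,N}(V^t)$. Since $V^t\uparrow V^+$,
$$\psi_{q,N}(V^-)-\psi_{q,N}(V^+)=\int_0^\infty\mathbb E_t[U(a_0)+U(b_0)]\,dt.\tag{7}$$
The integrals of $e^{|x|-V_a^-(x)}$ and $e^{|x|-V_b^-(x)}$ are bounded uniformly for $R\ge3$, and $F\le1$. Cyclic symmetry, Jensen's inequality and the lower bound above give
$$\mathbb E_t(|a_0|+|b_0|)\le N^{-1}\ln\mathbb E_te^{\sum_j|\xi_j|}\le B$$
for some $B=B(u,\rho)\ge1$.

Let $f$ be the density of $a_0$ or of $b_0$. Both $f$ and $fe^{tU}$ are log-concave by Prékopa's theorem. Markov's inequality gives a point $x_0\in[-2B,2B]$ with $f(x_0)\ge1/(8B)$. For $R\ge9B$, log-concavity gives
$$B\ge\int_{R/2}^Rxf(x)\,dx\ge\tfrac38R^2\min\{f(x_0),f(R)\}.$$
Hence $f(R)\le3B/R^2\le f(x_0)/e$. The slope of $\ln(fe^{tU})$ beyond $R$ is therefore at most $-1/(2R)$, so
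$$f(x)\le3BR^{-2}e^{-(t+1/(2R))(x-R)}\qquad(x\ge R).$$
The same argument applies on the left. The integrand in (7) is thus at most $12BR^{-2}(t+1/(2R))^{-2}$, whose integral is $24B/R$. ∎

**Lemma 5.** Assume (5), and let the code parameters satisfy $(u,\rho)\to(u_0,\rho_0)\in(0,\infty)\times(0,1)$. If $\psi_{q,N}$ and $V$ are formed with $(u_0,\rho_0)$, then
$$\sup_{N>q}\big|N^{-1}\ln Z_N-\psi_{q,N}(V)\big|\to0.$$

*Proof:* Put $\delta=\mu/u_0\sim1/(\sigma\sqrt J)$. Let $\xi$ list the centered head and tail weights, multiplied by $\delta$. Then $Z_N=\mathbb EF(\xi)$. The vector $\xi$ lies on a translate of $\delta\mathbb Z^{2N}$, and its coordinates are independent, with variances tending to $\rho_0$ and $1-\rho_0$.

Fix $R$ and $\varepsilon>0$. We claim that for large $L$, every lattice point $x$ and every $x'$ with $|x'-x|\le2\delta$ satisfy
$$e^{-\varepsilon-V_a^+(x')}\le\Pr(a_0=x)/\delta\le e^{\varepsilon-V_a^-(x')},\tag{8}$$
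and likewise for $b_0$. The left inequality follows from (6), as does the right one for $|x|\le R+2$. The logarithm of a binomial mass function is concave. By (6), its chord slope between lattice points next to $R+1$ and $R+2$ tends to $-(R+3/2)/\rho_0$. This is below the slope $-R/\rho_0$ of $-V_a^-$. The right inequality therefore extends to all larger $x$, and similarly to negative $x$.

We now round partial sums rather than coordinates, so that errors do not accumulate within a window. Let $\mathcal T$ be the set of $\zeta\in\mathbb R^{2N}$ whose partial sums all lie in $[0,\delta)$. It is a unimodular image of a cube, so it has volume $\delta^{2N}$ and its lattice translates tile space. On $\mathcal T$ we have $|\zeta_j|<\delta$ and $|g_i(\zeta)|<2\delta$.

Add $\pm2\delta/(2q+1)$ to all coordinates to obtain tiles $\mathcal T^\pm$. On these, $|\zeta_j|\le2\delta$ and $0\le\pm g_i(\zeta)\le4\delta$. For $\zeta^\pm\in\mathcal T^\pm$, it follows that
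$$e^{-4u_0\delta N}F(\xi+\zeta^-)\le F(\xi)\le e^{4u_0\delta N}F(\xi+\zeta^+).$$
Using (8), integrating over the tiles and summing over the lattice gives
$$\psi_{q,N}(V^+)-2\varepsilon-4u_0\delta\le N^{-1}\ln Z_N\le\psi_{q,N}(V^-)+2\varepsilon+4u_0\delta .$$
Apply Lemma 4, let $L\to\infty$, and then let $\varepsilon\to0$ and $R\to\infty$. ∎

### B. Passage to the Square Lattice

For a positive semidefinite matrix $K$ of order $n$, define
$$\mathcal F(K)=\frac1n\ln\int_{[0,\infty)^n}\exp\Big(-u\sum_ig_i-\tfrac12g^{\mathsf T}Kg\Big)\,dg.$$
Call $K$ *transitive* if it is invariant under a transitive group of coordinate permutations. Write $\|\cdot\|_1$ for the trace norm.

**Lemma 6.** Let $K$ and $K'$ be transitive positive semidefinite matrices of order $n$, with row sums $s$ and $s'$. Their groups may differ. Then
$$|\mathcal F(K)-\mathcal F(K')|\le\frac{|s-s'|}{2u^2}+\frac1u\sqrt{\frac{2\|K-K'\|_1}{n}}.$$

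*Proof:* Normalize the integrand of $\mathcal F(K)$ to a density. Substituting $g\mapsto tg$ and differentiating at $t=1$ gives $u\sum_i\mathbb Eg_i+\mathbb Eg^{\mathsf T}Kg=n$. So the common mean of the coordinates is at most $1/u$, and log-concavity gives $\mathbb Eg_i^2\le2/u^2$. By Jensen's inequality, $\mathcal F(K+\eta I)\ge\mathcal F(K)-\eta/u^2$ for $\eta>0$.

Under the density for $K+\eta I$, the common mean is again at most $1/u$, and the covariance is at most $\eta^{-1}I$. A second use of Jensen's inequality gives
$$\mathcal F(K')\ge\mathcal F(K'+\eta I)\ge\mathcal F(K)-\frac\eta{u^2}-\frac{|s-s'|}{2u^2}-\frac{\|K-K'\|_1}{2n\eta}.$$
Optimize over $\eta$ and exchange $K$ with $K'$. ∎

For angles $x$ and $y$, set
$$d(x)=|1-e^{ix}|^2,\qquad\Delta(x,y)=\rho\,d(x)+(1-\rho)d(y),\qquad k(x,y)=\frac{d(x-y)}{\Delta(x,y)},$$
with $k(0,0)=0$. The Cauchy–Schwarz inequality gives $0\le k\le1/v$. Angle brackets will denote averages over angles.

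Under the Gaussian law of $\xi$, the vector $(g_i)$ has a circulant covariance matrix $\Sigma$. Its eigenvalues are the values at $\theta\in(2\pi/N)\mathbb Z_N$ of
$$f_q(\theta)=\rho\Big|\sum_{j=0}^qe^{ij\theta}\Big|^2+(1-\rho)\Big|\sum_{j=0}^{q-1}e^{ij\theta}\Big|^2.$$
We have $f_q(0)\ge q^2$, and $1/f_q(\theta)=k((q+1)\theta,q\theta)$ for $\theta\ne0$. Changing variables to $g$ yields
$$\psi_{q,N}(V)=\mathcal F(\Sigma^{-1})-\tfrac12\ln2\pi-\frac{\ln\det\Sigma}{2N}.\tag{9}$$

The curves $\theta\mapsto((q+1)\theta,q\theta)$ equidistribute on the torus as $q\to\infty$, because each fixed nontrivial character eventually averages to zero on them. We therefore compare $\Sigma^{-1}$ with the convolution matrix $K_n$ on $\mathbb Z_n^2$ whose eigenvalues are $k(x,y)$, for $x,y\in(2\pi/n)\mathbb Z_n$. Below, $N\to\infty$ along the factorials.

**Lemma 7.** The limit $\mathcal F_\infty(u,\rho)=\lim_n\mathcal F(K_n)$ exists, and
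$$\lim_{q\to\infty}\limsup_{N\to\infty}\big|\mathcal F(\Sigma^{-1})-\mathcal F_\infty(u,\rho)\big|=0.$$

*Proof:* Choose an even trigonometric polynomial $\tilde k\ge0$ with $\tilde k(0,0)=0$ and $\langle|k-\tilde k|\rangle<\varepsilon$. One is obtained by approximating $\sqrt k$ in $L^2$ by even real trigonometric polynomials that vanish at the origin, and squaring.

Let $\tilde K_n$ be the analogue of $K_n$ for $\tilde k$. Let $H$ be the circulant of order $N$ with eigenvalues $\tilde k((q+1)\theta,q\theta)$. Since $k$ is bounded and continuous away from the origin,
$$\lim_n n^{-2}\|K_n-\tilde K_n\|_1=\lim_q\lim_NN^{-1}\|\Sigma^{-1}-H\|_1=\langle|k-\tilde k|\rangle<\varepsilon .$$

Write $\tilde k(x+y,y)=\sum_{|s|,|t|\le\nu}c_{st}e^{i(sx+ty)}$. Then $H$ is the sum of the shifts by $s+qt$, with coefficients $c_{st}$. After an automorphism of $\mathbb Z_n^2$, the matrix $\tilde K_n$ is the sum of the shifts by $(s,t)$, with the same coefficients.

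For $N$ divisible by $n^2q$, write $\mathbb Z_N$ in rows of length $q$ and cut this array into $n\times n$ squares. Fewer than $n$ columns remain, and we group their sites arbitrarily into sets of size $n^2$. Let $H'$ be the direct sum of copies of $\tilde K_n$ over all the squares and sets. It is transitive, and $\mathcal F(H')=\mathcal F(\tilde K_n)$.

The matrices $H$ and $H'$ have the same row at every site of a square outside its border of width $\nu$. Bounding the rank and the operator norm of their difference gives
$$N^{-1}\|H-H'\|_1\le2(4\nu/n+n/q)\max\tilde k.$$

The row sums of $\Sigma^{-1}$ are at most $q^{-2}$, and those of the other matrices vanish. Three applications of Lemma 6 show that
$$e_n=\limsup_q\limsup_N|\mathcal F(\Sigma^{-1})-\mathcal F(K_n)|$$
satisfies $\limsup_ne_n\le2\sqrt{2\varepsilon}/u$. Hence $e_n\to0$. Since $|\mathcal F(K_n)-\mathcal F(K_{n'})|\le e_n+e_{n'}$, both claims follow. ∎

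Two averages can be evaluated directly. For fixed $z$, we have $\Delta(y+z,y)=2-2\sqrt{1-v\,d(z)}\cos(y+y_0)$ for some phase $y_0$. Averaging first over $y$ gives
$$\langle k\rangle=\frac{2}{\pi\sqrt v},\qquad m(v):=\langle\ln\Delta\rangle=\frac2\pi\int_0^{\pi/2}\ln(1+2\sqrt v\sin t)\,dt.\tag{10}$$
Define
$$\Phi(u,\rho)=\tfrac12\big(u^2v-m(v)-\ln2\pi\big)+\mathcal F_\infty(u,\rho).$$

**Theorem 1.** Assume (5). If $(u,\rho)\to(u_0,\rho_0)\in(0,\infty)\times(0,1)$, then
$$C(J)=h(W/L)+\frac{\Phi(u_0,\rho_0)+o(1)}{J}.$$

*Proof:* By (4), $\Gamma\to u_0^2\rho_0(1-\rho_0)/2$. In view of (3), (9) and Lemmas 5 and 7, only the determinant remains, and we treat it with $\rho=\rho_0$ fixed. Since $f_q$ is continuous and positive and $\langle\ln d\rangle=0$,
$$\lim_NN^{-1}\ln\det\Sigma=\langle\ln f_q\rangle=\big\langle\ln\Delta((q+1)\theta,q\theta)\big\rangle.$$
The last integrand lies between $\ln(\rho\,d((q+1)\theta))$ and $\ln4$, so it is uniformly integrable in $q$. By equidistribution, its average tends to $m(v)$. ∎

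## IV. Thresholds for $(L,J,W)$-SSW Codes

### A. Threshold in the Skip

We first describe the sign of $\Phi$.

**Lemma 8.** The function $\Phi$ is continuous, and
$$-\frac1{\pi u^2\sqrt v}\le\Phi(u,\rho)-\Big(\frac{u^2v-m(v)}2-\ln(\sqrt{2\pi}\,u)\Big)\le0.\tag{11}$$
For each $\rho\in(0,1)$ there is a number $\tau_c(\rho)>2$ such that $\Phi(\tau^{3/2},\rho)$ is negative for $1\le\tau<\tau_c(\rho)$ and positive for $\tau>\tau_c(\rho)$. The function $\tau_c$ is continuous and symmetric about $1/2$, and $\tau_c(\rho)^3\sim v^{-1}\ln(1/v)$ as $v\to0$. Its minimum is attained only at $1/2$, and
$$2.78<\kappa:=\tau_c(1/2)<2.80.$$

*Proof:* Let the $g_i$ be independent exponential variables with mean $1/u$. Then $\mathcal F(K_n)+\ln u=n^{-2}\ln\mathbb Ee^{-g^{\mathsf T}K_ng/2}\le0$. As $K_n$ has zero row sums, Jensen's inequality bounds this quantity below by $-\operatorname{tr}K_n/(2u^2n^2)$. Now (11) follows from (10).

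By Hölder's inequality, $\mathcal F_\infty$ is convex in $u$. The matrix $\Sigma$ is affine in $\rho$, and $g^{\mathsf T}\Sigma^{-1}g$ is jointly convex in $(g,\Sigma)$. Prékopa's theorem and Lemma 7 therefore show that $\mathcal F_\infty$ is concave in $\rho$. A finite convex-concave function on an open rectangle is continuous [15, Thm. 35.1]. Exchanging $x$ and $y$ in $k$ gives $\mathcal F_\infty(u,\rho)=\mathcal F_\infty(u,1-\rho)$.

The convex function $u^2/8-\ln(\sqrt{2\pi}\,u)$ is negative at $1$ and at $3$. So (11) shows that $\Phi<0$ for $1\le u\le3$, and also that $\Phi\to\infty$ as $u\to\infty$. By convexity, $\Phi(\cdot,\rho)$ has exactly one zero beyond $3$, at which it changes sign. This zero is continuous in $\rho$. At the zero, (11) gives first $u^2v>1$ and then $u^2v=\ln u^2+O(1)$, which yields the asymptotic formula.

The function $m$ is concave with $m(0)=0$, so $m(v)\ge4v\,m(1/4)$. Here
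$$m(1/4)=4\mathsf G/\pi-\ln2=0.47309\ldots,$$
where $\mathsf G$ is Catalan's constant. For $u\ge3$ and $\rho\ne1/2$, it follows that $u^2v-m(v)<u^2/4-m(1/4)$. Concavity and symmetry give $\mathcal F_\infty(u,\rho)\le\mathcal F_\infty(u,1/2)$. Thus $\Phi(u,\rho)<\Phi(u,1/2)$, and $\tau_c(\rho)>\kappa$.

Finally, (11) gives $\Phi(2.78^{3/2},1/2)<-0.003$ and $\Phi(2.80^{3/2},1/2)>0.014$. ∎

Set $\tau_c(0)=\tau_c(1)=\infty$. The main theorem shows that this one curve separates winners from losers for all weights satisfying (5).

**Theorem 2.** Assume (5).

(a) Let $J/J_0\to\tau\in[0,\infty]$ and $\rho\to\rho_0\in[0,1]$. For large $L$, the skip $J$ wins if $\tau>\tau_c(\rho_0)$ and loses if $\tau<\tau_c(\rho_0)$.

(b) The shortest winning skip $J_*$ satisfies
$$J_*\sim\kappa\Big(\frac L{\lambda\sigma}\Big)^{2/3},\qquad\frac{L\bmod J_*}{J_*}\to\frac12.$$

(c) The number of skips in $\{1,\dots,L\}$ that do not win is asymptotic to $J_0\int_0^1\tau_c(\rho)\,d\rho$, and this integral is finite.

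*Proof:* (a) For $J=O(J_0)$, Lemma 2(a) gives $J(C(J)-C(L))=\Gamma+\Psi+o(1)$. Skips in $[J_0,2J_0]$ have $1\le u\le3$, so for large $L$ they all lose by Lemma 2(b). Every shorter skip has a multiple in this interval and loses by (1). This covers $\tau<2$.

For $2\le\tau<\infty$, use Theorem 1 and Lemma 8 if $0<\rho_0<1$, and Lemma 2(b) otherwise. For $\tau=\infty$ and $0<\rho_0<1$, use Lemma 2(c).

(b) Fix $0<a<b$. The skips in $[aJ_0,bJ_0]$ split into runs of constant $q$. A full run has length asymptotic to $L/q^2\asymp J_0^2/L$, which tends to infinity and is $o(J_0)$. Along it, $\rho$ crosses $[0,1]$ in steps of size $(1+o(1))q^2/L$. Hence the points $(J/J_0,\rho)$, each given mass $1/J_0$, converge to Lebesgue measure on every rectangle $[0,T]\times[0,1]$.

For each $\tau>\kappa$ we can therefore choose skips with $(J/J_0,\rho)\to(\tau,1/2)$. These win, so $\limsup J_*/J_0\le\kappa$. By (a), every limit point $(\tau,\rho_0)$ of the pair belonging to $J_*$ has $\tau\ge\tau_c(\rho_0)$. Lemma 8 forces this point to be $(\kappa,1/2)$.

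(c) The integral is finite by Lemma 8. By compactness, (a) holds uniformly on $[0,T]\times[0,1]$ outside any neighborhood of the graph of $\tau_c$. The graph has measure zero, so the number of non-winning skips up to $TJ_0$ is
$$J_0\Big(\int_0^1\min\{\tau_c(\rho),T\}\,d\rho+o(1)\Big).$$
For $T\ge3$, Lemma 2(c) shows that every non-winning skip beyond $TJ_0$ has $v\le\alpha u^{-2}\ln u\le\alpha(J_0/J)^2$. By Lemma 3 there are at most $18\alpha J_0/T$ of these. Let $T\to\infty$. ∎

### B. Threshold in the Weight

We now drop (5) and ask when any skip wins. Let $\mathsf Q$ be the standard normal tail function and let $\gamma=\varphi/\mathsf Q$. The function $\gamma^2+\ln\mathsf Q$ tends to $0$ at $-\infty$ and has derivative $\gamma(2\gamma'-1)$. Since $\gamma'$ increases from $0$ to $1$ [16], it first decreases and then increases. It is negative at $0.20$ and positive at $0.21$. Hence
$$\big(\varphi(z)/\mathsf Q(z)\big)^2=-\ln\mathsf Q(z)\tag{12}$$
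has a unique real solution $z_*\approx0.206$, and the left side is the smaller one exactly when $z<z_*$.

**Theorem 3.** For every $\varepsilon>0$, the following hold for all sufficiently large $L$ and all $1\le W<L$.

(a) If $W\le L/2+(z_*/2-\varepsilon)\sqrt L$, then no skip wins.

(b) If $W\ge L/2+(z_*/2+\varepsilon)\sqrt L$, then the skip $L-1$ wins.

*Proof:* Represent a uniform window by signs $X_1,\dots,X_L$. Put
$$Z=L^{-1/2}\sum_jX_j,\quad z=\frac{2W-L}{\sqrt L},\quad f=\mathbf 1\{Z\ge z\},\quad p=\mathbb Ef,\quad\ell=-\ln p.$$
Then $C(L)=\ln2-\ell/L$. It suffices to treat sequences along which $z\to z_0\in[-\infty,\infty]\setminus\{z_*\}$ and $W/L$ converges.

For $L/2<J<L$, a window consists of a head, a tail and the next head. Let $\mathsf T(a,a')$ be the conditional expectation of $f$ given the two heads. Regard it as a symmetric kernel on $L^2(\{\pm1\}^r)$ with the uniform measure. Then $M_N=2^{NJ}\operatorname{tr}\mathsf T^N$, so
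$$J\text{ wins}\iff\|\mathsf T\|^2>p^{2-t},\qquad t=2r/L.\tag{13}$$

*Part (a).* Every skip has a multiple in $(L/2,L]$, so by (1) we need only exclude (13). We use the Fourier expansion on the cube [17]. Let $S(t)=\sum_{\mathcal A}\hat f(\mathcal A)^2t^{|\mathcal A|}$. This is the probability that two $t$-correlated windows both satisfy the constraint, and $S(0)=p^2$, $S(1)=p$.

The squared Hilbert–Schmidt norm of $\mathsf T$ is the sum of $\hat f(\mathcal A)^2$ over subsets of the $2r$ head positions. Since $f$ is symmetric and $\binom{2r}j/\binom Lj\le t^j$, we have $\|\mathsf T\|^2\le S(t)$. It remains to prove, for large $L$, that
$$S(t)\le p^{2-t}\qquad(0\le t\le1).\tag{14}$$

Suppose first that $z_0=-\infty$, so that $p\to1$. By Hölder's inequality,
$$w:=S'(0)=\big(\mathbb E[(1-f)Z]\big)^2\le\sqrt3\,(1-p)^{3/2}.$$
We have $S(t)\le p^2+wt+(p-p^2-w)t^2$. This quadratic minus $p^{2-t}$ vanishes at $0$ and $1$. Its second derivative is at least $2(p-p^2-w)-\ell^2\sim2(1-p)>0$, which proves (14).

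Now let $z_0<z_*$ be finite, and put $p_0=\mathsf Q(z_0)$ and $\ell_0=-\ln p_0$. By the central limit theorem, $S(t)$ tends to the probability $S_0(t)$ that two standard normals with correlation $t$ both exceed $z_0$. The coefficients of $S$ are bounded by one, so $S$ and $S'$ converge uniformly on compact subsets of $[0,1)$. Plackett's formula [18] states that
$$S_0'(t)=\frac{e^{-z_0^2/(1+t)}}{2\pi\sqrt{1-t^2}}.$$
Let $\beta(t)=\ln\big(S_0'(t)/(\ell_0p_0^{2-t})\big)$. Then $\beta(0)<0$ because $z_0<z_*$, and $\beta(t)\to\infty$ as $t\to1$. Also
$$\beta'(t)=\frac t{1-t^2}+\frac{z_0^2}{(1+t)^2}-\ell_0.$$
If $z_0^2\le1/2$, then $\beta''\ge1-2z_0^2\ge0$. Otherwise $z_0<-1/\sqrt2$, so $\ell_0<0.28$ and $\beta'\ge t+\frac12(1-2t)-\ell_0>0$. In either case $\beta$ changes sign exactly once. Thus $S_0(t)-p_0^{2-t}$, which vanishes at both endpoints, is negative on $(0,1)$ and has negative derivative at $0$.

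Choose $t_1<1$ with $S_0'(t_1)>1$. The convergence of $S$ and $S'$, together with equality in (14) at $t=0$, gives (14) on $[0,t_1]$. On $[t_1,1]$, convexity of $S$ gives $S'>1>\ell p^{2-t}$. So $S(t)-p^{2-t}$ increases there to its value $0$ at $t=1$. This proves (14).

*Part (b).* For $r=1$, in the orthonormal basis $\{1,X_1\}$,
$$\mathsf T=p\begin{pmatrix}1&x\\x&y\end{pmatrix},\qquad x=\mathbb E[X_1\mid f=1],\quad y=\mathbb E[X_1X_2\mid f=1].\tag{15}$$
By (13), we need $L\ln(\|\mathsf T\|/p)>\ell$. Since $\operatorname{Var}(Z\mid f=1)\ge0$, we have $y\ge x^2-1/(L-1)$. The test vector $(1,x)$ then gives
$$\|\mathsf T\|/p\ge1+x^2\Big(1-\frac1{L-1}\Big).\tag{16}$$
Put $s=2W/L-1$. There are three cases.

If $z_0>z_*$ is finite, then $\sqrt L\,x=\mathbb E[Z\mid Z\ge z]\to\gamma(z_0)$. The claim follows from (16) and $\gamma(z_0)^2>-\ln\mathsf Q(z_0)$.

If $z_0=\infty$ and $\lim s<1$, then (5) holds. Lemma 2(a) gives
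$$\frac\ell L=\ln2-h\Big(\frac{1+s}2\Big)+o(s^2)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}+o(s^2)\le s^2\ln2+o(s^2).$$
Since $x\ge s$ and $\lim s^{-2}\ln(1+s^2)>\ln2$, the claim again follows from (16).

If $s\to1$, let $n=L-W$, so that $1\le n=o(L)$. The test vector $(1,1)$ gives
$$\|\mathsf T\|/p\ge2\Pr(X_1=X_2=1\mid f=1)\ge2(1-2n/L).$$
Also $p\ge2^{-L}\binom Ln\ge2^{-L}(L/n)^n$. Therefore
$$L\ln(\|\mathsf T\|/p)-\ell\ge n\ln(L/n)+L\ln(1-2n/L),$$
which is positive for large $L$. ∎

### C. Numerical Results

The bounds in (11) are close enough to locate the threshold curve without evaluating $\mathcal F_\infty$.

| $\rho$ | lower bound on $\tau_c(\rho)$ | upper bound on $\tau_c(\rho)$ |
|---|---|---|
| $0.5$ | $2.78$ | $2.80$ |
| $0.2$ or $0.8$ | $3.31$ | $3.33$ |
| $0.1$ or $0.9$ | $4.14$ | $4.16$ |

The example of [3] uses the one-bit overlap of Theorem 3(b). For $(L,W)=(8,7)$, formula (15) has $p=9/256$, $x=7/9$ and $y=5/9$. It gives $C(7)=\frac17\ln\frac{7+\sqrt{53}}2$ and $C(8)=\frac18\ln9$, which are about $0.405$ and $0.396$ bits.

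## V. Winning Skips over Noisy Channels

In [3], the advantage of overlap is shown to survive sufficiently weak noise. For long windows, it survives every fixed noise level that leaves positive capacity.

Fix a BSC or BEC of positive capacity. Let $\tilde C(J)$ be the upper limit of $n^{-1}\max I(X^n;Y^n)$, where the input is supported on $(L,J,W)$-SSW sequences of length $n$.

**Theorem 4.** If $W/L$ tends to a limit in $(1/2,1)$, then $\tilde C(J)>\tilde C(L)$ for all but $O(L^{2/3}\ln^{1/3}L)$ skips $J\in\{1,\dots,L\}$.

*Proof:* Let $I(t)$ be the mutual information of one channel use with input mean $t$. It is concave on $[0,1]$ and smooth on $(0,1)$, with $I'<0$ on $(1/2,1)$. SEC codewords have density at least $\omega$, so $\tilde C(L)\le I(\omega)$.

For a small constant $c>0$, put
$$t_1=\omega+\frac{c(1-\rho)}{q+1},\qquad t_0=\omega-\frac{c\rho}q.$$
Then $(q+1)rt_1+q(J-r)t_0=W$. Choose the heads and tails independently and uniformly among words of weights $\lceil rt_1\rceil$ and $\lceil(J-r)t_0\rceil$. Every window then has weight at least $W$.

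With weights $\rho$ and $1-\rho$, the deviations $t_1-\omega$ and $t_0-\omega$ have mean $-cv/(q(q+1))$ and mean square at most $c^2v/q^2$. For small $c$, Taylor's theorem gives a constant $c'>0$ with
$$\rho I(t_1)+(1-\rho)I(t_0)\ge I(\omega)+c'v/q^2.$$
A uniform word of length $n\ge1$ and weight $w$ has mutual information at least
$$\ln\binom nw-nH(X_1\mid Y_1)\ge nI(w/n)-\ln(n+1).$$
Rounding the weights costs $O(1)$ per period, since $t_0$ and $t_1$ stay away from $0$ and $1$. Hence
$$J\big(\tilde C(J)-\tilde C(L)\big)\ge c'Jv/q^2-2\ln(L+1)-O(1).$$

Let $X=(L^2\ln L)^{1/3}$. A skip with $\tilde C(J)\le\tilde C(L)$ must have $v=O((X/J)^3)$. At most $X$ such skips lie below $X$, and Lemma 3 leaves only $O(X)$ above it. ∎

## VI. Conclusion

Overlapping windows cover some positions more often than others, and a code gains rate by moving its ones to those positions. For long windows and $W<L$, overlap first pays near the weight $L/2+0.103\sqrt L$. Under (5), it pays for all but $\Theta(J_0)$ skips, and a single universal curve in $J/J_0$ and the fractional part of $L/J$ describes the boundary. These results are asymptotic, and we have not bounded their rates of convergence. A closed form for $\kappa$ and the sharp threshold over noisy channels remain open.
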